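\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Almost Everywhere Stability Implies Robust Geometric Decay for Nondegenerate Smooth Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Lyapunov measure with factor $\gamma<1$ certifies almost everywhere, almost sure stability of a discrete-time stochastic system, but the known converse assumes geometric decay. We prove a converse that assumes no rate. The systems are $C^\infty$ with invertible derivative on a compact trapping region, are driven by i.i.d.\ noise from a compact set, and have a local attractor. Two nondegeneracy conditions are imposed on each ergodic stationary measure outside the attractor: no Lyapunov exponent vanishes, and the random stable space is almost surely transversal to any fixed subspace of complementary dimension. Five properties are then equivalent: almost everywhere stability; existence of a Lyapunov measure; existence of one with $\gamma<1$ that dominates Lebesgue measure; geometric decay of the mass that has not reached a neighborhood of the attractor, uniformly over small smooth perturbations; and failure of Pesin's entropy formula for all these stationary measures. The last three are equivalent under transversality alone. Examples show that neither condition can be dropped.
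\end{abstract}

\section{Introduction}

Almost everywhere (a.e.) stability allows a null set of initial states to miss the attractor. Rantzer \cite{Rantzer} introduced a density criterion for it, which van Handel \cite{vanHandel} extended to diffusions. Vaidya and Mehta \cite{VM} formulated it in discrete time through Lyapunov measures, that is, strictly subinvariant measures of the Perron-Frobenius (P-F) operator. Vaidya \cite{Vaidya} treated stochastic systems. His main theorem states that a Lyapunov measure with factor $\gamma<1$ gives a.e.\ almost sure stability, and geometric decay for the initial measures that it dominates. His converse constructs such a measure from geometric decay. This leaves open whether a system that is merely stable has the certificate.

Later work does not settle this question. Karabacak, Wisniewski and Leth \cite{KWL} remove compactness and local stability from the deterministic sufficient condition. Vaidya and Tellez-Castro \cite{VT}, for diffusions, and Lorenzetti and Weiss \cite{LW}, for flows, characterize a.e.\ stability by convergence of P-F iterates to zero, with no rate. Complete drift and variant certificates for almost sure reachability, studied in \cite{KMMS}, give no rate either. In fact the unrestricted converse is false, as Example \ref{ex:neutral} shows.

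The contribution of this paper is a converse for $C^\infty$ systems with invertible derivative whose stationary measures outside the attractor are hyperbolic and transversal (Definition \ref{def:nd}). For such systems, stability alone yields a Lyapunov measure with $\gamma<1$. The direct theorem improves as well: a Lyapunov measure with $\gamma=1$ already forces geometric decay, with constants that hold for all nearby systems. There may be infinitely many stationary measures. We assume no uniform hyperbolicity and no restriction on the Jacobian, and trajectories may cycle among the unstable sets. Transversality is automatic in dimension one and for conformal maps. In the plane it excludes only saddle-type measures whose center-stable direction does not depend on the noise.

The link between stability and decay is an entropy inequality, and the closest earlier results concern escape rates. For Axiom A diffeomorphisms, Bowen and Ruelle \cite{BR} showed that volume leaves a neighborhood of a basic set exponentially fast exactly when no invariant measure on that set satisfies Pesin's formula. Without uniform hyperbolicity, the corresponding lower bound on the surviving volume remains valid \cite{Young,DWY}, but the upper bound can fail \cite{BBS}. Our main new result, Theorem \ref{th:upper}, recovers exponential escape for random systems under transversality. Theorem \ref{th:lower} gives the opposite implications. Its first part is a random version of the known lower bound. For random diffeomorphisms, its second part is known in substance from \cite{LY,LQ}; we give a direct proof that covers noninvertible maps.

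Randomness of stable directions also underlies the measure rigidity theorem of Brown and Rodriguez Hertz \cite{BRH} on surfaces. Related conditions of expansion on average give ergodicity, equidistribution and spectral results \cite{DDZ,BZ,BO}, and Lyapunov functions that blow up on a repelling invariant manifold give geometric ergodicity \cite{BBP}. We use none of these results. Our proof follows Kozlovski \cite{Koz} and Burguet \cite{Burguet} in bounding volume growth by entropy through Yomdin's theory, and it selects a limit measure in the manner of \cite{CE}. The additional step is to combine reparametrization with the quantitative Sard theorem. This localizes the entropy bound to the ergodic components with the fewest positive exponents.

The paper is organized as follows. Section \ref{sec:pre} gives the setting, and Section \ref{sec:main} the main results. Sections \ref{sec:upper} and \ref{sec:lower} prove the two entropy theorems. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:con}.

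\section{Preliminaries}\label{sec:pre}

Consider the system
\begin{equation}\label{eq:sys}
x_{n+1}=T(x_n,\xi_n),\qquad x_n\in X,
\end{equation}
where the $\xi_n$ are i.i.d.\ with law $v$ on a compact metric space $W$. The set $X$ is a compact subset of $\mathbb M$, which is $\R^d$ or its quotient by a discrete group of translations, such as a cylinder or torus. Let $m$ be Lebesgue measure. We write $\Omega=W^{\mathbb N}$, $\Pr=v^{\mathbb N}$, $\theta$ for the shift, $T_w=T(\cdot,w)$, and $T^n_\omega=T_{\xi_{n-1}}\circ\dots\circ T_{\xi_0}$ for $\omega=(\xi_0,\xi_1,\dots)$.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $T_w:\mathbb M\to\mathbb M$ is $C^\infty$, and $T$ and all its $x$-derivatives are continuous in $(x,w)$. Moreover, $T_w(X)\subset\operatorname{int}X$ and $\det DT_w\neq0$ on $X$.
\end{assumption}

\begin{assumption}[Local attraction]\label{as:local}
There are a compact set $A$ and a relatively open set $\mathcal O$, with $A\subset\mathcal O\subset X$, such that $\dist(x_n,A)\to0$ almost surely for every $x_0\in\mathcal O$.
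\end{assumption}

Both assumptions are in force throughout. The case considered in \cite{Vaidya} is an equilibrium $A=\{0\}$. We call $A$ \emph{a.e.\ almost sure stable} if $\dist(x_n,A)\to0$ almost surely for $m$-almost every $x_0\in X$. Fix a compact neighborhood $X'$ of $X$ with $T_w(X')\subset\operatorname{int}X$ for all $w$.

\subsection{Restriction of the P-F operator}

Fix any relatively open $U\supset A$ with $\overline U\subset\mathcal O$. Put $X_1=X\setminus U$ and $\tau=\min\{n\ge0:x_n\in U\}$. The restricted P-F operator acts on measures on $X_1$ by
\[
[\mathbb P_1\mu](B)=\int_{X_1}v\{w:T_w(x)\in B\}\,d\mu(x),\qquad B\subset X_1 .
\]
Let $S_n(\omega)=\{x\in X:\tau>n\}$. The surviving mass is
\[
s_n=[\mathbb P_1^nm](X_1)=E\,m(S_n(\omega)).
\]
By Assumption \ref{as:local} and the Markov property, $A$ is a.e.\ almost sure stable if and only if $s_n\to0$.

\begin{definition}[Lyapunov measure]
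A Lyapunov measure with factor $\gamma\in(0,1]$ is a finite measure $\bar\mu$ on $X_1$ such that $[\mathbb P_1\bar\mu](B)\le\gamma\bar\mu(B)$ for all Borel $B\subset X_1$, with strict inequality when $m(B)>0$.
\end{definition}

\begin{definition}[Robust geometric decay]
The system has geometric decay if $s_n\le K\beta^n$ for some $K<\infty$ and $\beta<1$. The decay is robust if there are $K<\infty$, $\beta<1$, $r\in\mathbb N$ and $\delta>0$ such that this bound holds, with the same $U$, for every family $\tilde T_w$ satisfying Assumption \ref{as:smooth} and $\sup_w\|\tilde T_w-T_w\|_{C^r(X')}\le\delta$.
\end{definition}

The perturbed maps need not preserve $A$. Replacing $W$ by a product $W\times W'$ allows the perturbation to carry extra noise.

\subsection{Lyapunov exponents and entropy}

A probability measure $\nu$ on $X$ is stationary if $\nu\times\Pr$ is invariant under $(x,\omega)\mapsto(T_{\xi_0}x,\theta\omega)$, and ergodic if $\nu\times\Pr$ is ergodic. Let $\cE$ be the set of ergodic stationary measures with $\nu(\mathcal O)=0$. By the ergodic theorem, every other ergodic stationary measure is carried by $A$.

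For ergodic $\nu$, Oseledets' theorem \cite{Arnold} says that the matrices $(DT_\omega^n(x)^{*}DT^n_\omega(x))^{1/2n}$ converge almost surely. The limit has nonrandom eigenvalues $e^{\lambda_1}\ge\dots\ge e^{\lambda_d}$. Let $u(\nu)$ be the number of positive exponents $\lambda_i$, and let $\chi(\nu)$ be their sum. The center-stable space $E^{cs}(x,\omega)$ is the sum of the eigenspaces with $\lambda_i\le0$. It consists of the vectors that do not grow exponentially.

For a finite Borel partition $Q$ of $X$, put $Q_\omega^n=\bigvee_{j=0}^n(T_\omega^j)^{-1}Q$. With $H_\nu$ denoting Shannon entropy, the entropy of a stationary $\nu$ is
\[
h(\nu)=\sup_Qh(\nu,Q),\qquad h(\nu,Q)=\lim_n\tfrac1nE\,H_\nu(Q^n_\omega).
\]
We use two standard facts \cite{Kifer,LQ}. The supremum may be restricted to partitions with $\nu$-null boundaries, and $h(\nu)$ is the average of the entropies of the ergodic components of $\nu$. Ruelle's inequality reads $h\le\chi$, and the equality $h=\chi$ is Pesin's formula.

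\begin{definition}[Nondegeneracy]\label{def:nd}
An ergodic stationary measure $\nu$ is \emph{hyperbolic} if none of its exponents is zero. It is \emph{transversal} if, for $\nu$-almost every $x$ and every subspace $V\subset\R^d$ of dimension $u(\nu)$,
\[
\Pr\{\omega:V\cap E^{cs}(x,\omega)\neq\{0\}\}=0 .
\]
\end{definition}

\section{Lyapunov measure and stochastic stability}\label{sec:main}

We first record what can be said without smoothness. The argument is the resolvent series of \cite{VM,Vaidya}.

\begin{lemma}\label{lem:basic}
A Lyapunov measure exists if and only if $E_x\tau<\infty$ for $m$-almost every $x$. One with $\gamma<1$ and $\bar\mu\ge m$ exists if and only if the system has geometric decay.
\end{lemma}

\begin{proof}
If $\bar\mu$ is a Lyapunov measure, then $\sigma=\bar\mu-\mathbb P_1\bar\mu$ is a positive measure and $m\ll\sigma$ on $X_1$. Telescoping gives $\int E_x\tau\,d\sigma=\sum_n[\mathbb P_1^n\sigma](X_1)\le\bar\mu(X_1)$. Conversely, take $\bar\mu=\sum_n\mathbb P_1^n\sigma$ with $d\sigma=(1+E_x\tau)^{-1}dm$.

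If $\bar\mu\ge m$, then $s_n\le\gamma^n\bar\mu(X_1)$. Conversely, if $s_n\le K\beta^n$ and $\beta<\gamma<1$, then $\bar\mu=\sum_n\gamma^{-n}\mathbb P_1^nm$ is finite and $\mathbb P_1\bar\mu=\gamma(\bar\mu-m)$.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:smooth} and \ref{as:local} hold, and suppose that every $\nu\in\cE$ is transversal and hyperbolic. Then the following are equivalent.
\begin{itemize}
\item[(a)] $A$ is a.e.\ almost sure stable.
\item[(b)] There is a Lyapunov measure.
\item[(c)] There is a Lyapunov measure with $\gamma<1$ and $\bar\mu\ge m$.
\item[(d)] The system has robust geometric decay.
\item[(e)] $h(\nu)<\chi(\nu)$ for every $\nu\in\cE$.
\end{itemize}
If every $\nu\in\cE$ is transversal but not necessarily hyperbolic, then (c), (d) and (e) remain equivalent.
\end{theorem}

\begin{proof}
Lemma \ref{lem:basic} gives (d)$\Rightarrow$(c)$\Rightarrow$(b)$\Rightarrow$(a). Theorem \ref{th:upper} gives (e)$\Rightarrow$(d) under transversality. Theorem \ref{th:lower} gives (c)$\Rightarrow$(e) in general, and (a)$\Rightarrow$(e) under hyperbolicity.
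\end{proof}

Conditions (a) and (e) do not involve $U$, so the conclusions hold for all admissible $U$ or for none. The next corollary also controls trajectories after they enter $U$. It gives geometric decay in the form used in \cite{Vaidya}. Here $|x|$ is the distance to the origin.

\begin{corollary}
Assume the hypotheses of Theorem \ref{th:main} and condition (a). Suppose that $A=\{0\}$ is a common fixed point with negative top exponent, and that it has a compact neighborhood $\mathcal O'\subset\mathcal O$ mapped into itself by every $T_w$. Then there are $s>0$, $K<\infty$ and $\beta<1$ such that
\[
\int_XE_x|x_n|^s\,dm(x)\le K\beta^n .
\]
In particular, $\int_X\Pr_x\{|x_n|\ge\epsilon\}\,dm\le K\epsilon^{-s}\beta^n$ for every $\epsilon>0$.
\end{corollary}

\begin{proof}
Choose $N$ with $E\log\|DT^N_\omega(0)\|<0$. There are then $s,\rho>0$ and $\vartheta<1$ such that $E_x|x_N|^s\le\vartheta|x|^s$ for $|x|\le\rho$. Put
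\[
a_n=\sup_{x\in\mathcal O'\setminus\{0\}}|x|^{-s}E_x|x_{nN}|^s,\qquad b_n=\sup_{x\in\mathcal O'}E_x|x_{nN}|^s .
\]
Decomposing at the first $j$ with $|x_{jN}|>\rho$ gives $a_n\le\vartheta^n+\rho^{-s}\sum_{j\le n}\vartheta^jb_{n-j}$. So $a_n$ is bounded.

Given an open ball about $0$, the probability that $(x_{jN})_{j\le n}$ avoids it is upper semicontinuous in $x_0$ and decreases to zero on $\mathcal O'$. By Dini's theorem it does so uniformly. Since the ball is arbitrary and $a_n$ is bounded, $b_n\to0$. Hence $a_n\to0$, and the decay is geometric because $a_n$ is submultiplicative. Finally, apply Theorem \ref{th:main} with $U=\operatorname{int}\mathcal O'$ and split according to whether $\tau\le n/2$.
\end{proof}

Transversality can be checked by an irreducibility test. The proof is a standard martingale argument; compare \cite{BRH}.

\begin{lemma}\label{lem:irr}
Let $\nu$ be ergodic and $u=u(\nu)$. If $u\in\{0,d\}$, then $\nu$ is transversal. Otherwise, $\nu$ is transversal unless there is a measurable family of nonzero proper subspaces $\mathcal V(x)\subset\wedge^u\R^d$ with $\wedge^uDT_w(x)\mathcal V(x)=\mathcal V(T_wx)$ for $\nu\times v$-almost every $(x,w)$.
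\end{lemma}

\begin{proof}
The first assertion is immediate. For the second, note that a $u$-plane meets $E^{cs}(x,\omega)$ nontrivially exactly when its Pl\"ucker vector lies in a certain equivariant hyperplane $\mathcal H(x,\omega)\subset\wedge^u\R^d$. For $e\ne0$ let $f(x,e)=\Pr\{e\in\mathcal H(x,\omega)\}$. Then $f(x,e)=\int f(T_wx,\wedge^uDT_w(x)e)\,dv(w)$. Thus $\phi(x)=\sup_ef(x,e)$ is subharmonic, and by ergodicity it is almost everywhere a constant $\phi$. The supremum is attained, by upper semicontinuity.

If $\nu$ is not transversal, then $\phi>0$. Started at a maximizer, the martingale $f(x_n,\wedge^uDT^n_\omega(x)e)\le\phi$ tends to $1$ with positive probability, by L\'evy's zero-one law. So $\phi=1$. The subspace $\mathcal V(x)=\{e:e\in\mathcal H(x,\omega)\text{ a.s.}\}$ is therefore nonzero and proper, and it is mapped into $\mathcal V(T_wx)$ for almost every $w$. Its dimension is constant by ergodicity, so the inclusion is an equality.
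\end{proof}

For $d=1$, and for conformal maps, all exponents coincide and every measure is transversal. At a planar saddle fixed by all the maps, it suffices that the linearizations have no almost surely invariant line.

\section{Entropy gap and robust geometric decay}\label{sec:upper}

We use two results of Yomdin. Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

\begin{lemma}[Yomdin, Gromov]\label{lem:Y}
For $1\le k\le d$ and $r\ge2$ there is $C_Y\ge1$ with the following property. Let $g:[0,1]^k\to\R^d$ be $C^r$, with $\|D^rg\|\le R$ and $R\ge1$.
\begin{itemize}
\item[(i)] The preimage of any unit ball is covered by the images of at most $C_YR^{k/r}$ maps $\psi:[0,1]^k\to[0,1]^k$ of class $C^r$ such that $\|D^s(g\circ\psi)\|\le1$ for $1\le s\le r$.
\item[(ii)] If $t_1\ge\dots\ge t_k\ge1$, the image under $g$ of $\{y:\sigma_l(Dg(y))\le t_l\text{ for all }l\}$ is covered by at most $C_YR^{k/r}t_1\cdots t_k$ unit balls.
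\end{itemize}
\end{lemma}

Part (i) is the reparametrization lemma \cite{Y87,Gromov}. Part (ii) is the quantitative Sard theorem \cite{Y83,YC} at scale one.

\begin{theorem}\label{th:upper}
If every $\nu\in\cE$ is transversal and satisfies $h(\nu)<\chi(\nu)$, then the system has robust geometric decay.
\end{theorem}

\begin{proof}
Suppose not. For each $i$ there are then a system $T^{(i)}$ within $1/i$ of $T$ in $C^i(X')$ and a time $n_i$ at which its surviving mass exceeds $ie^{-n_i/i}$. Hence $n_i\to\infty$, and these masses are subexponential in $n_i$. We consider only large $i$, so that $T_w^{(i)}(X')\subset X$.

\emph{Step 1: a limit measure.} Let $Z=X\times\prod_{k=1}^d\mathrm{Gr}(k,d)\times\Omega$, where $\mathrm{Gr}(k,d)$ is the Grassmannian, and define
\[
F(x,(V_k),\omega)=(T_{\xi_0}x,(DT_{\xi_0}(x)V_k),\theta\omega).
\]
Define $F_i$ in the same way from $T^{(i)}$, so that $F_i\to F$ uniformly. Put $V_k^*=\R^k\times\{0\}$ and
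\[
z_j=F_i^j(x,(V_k^*),\omega),\qquad e_i(x,\omega)=\frac1{n_i}\sum_{j<n_i}\delta_{z_j}.
\]
For a set $\mathcal N$ of probability measures on $Z$, let $p_i(\mathcal N)$ be the $m\times\Pr$ measure of $\{\tau>n_i,\ e_i\in\mathcal N\}$, computed for $T^{(i)}$. The space of probability measures on $Z$ is weakly compact. So there is a $\hat\nu$ such that
\begin{equation}\label{eq:obs}
\limsup_i n_i^{-1}\log p_i(\mathcal N)=0\quad\text{for every open }\mathcal N\ni\hat\nu .
\end{equation}
Being a limit of empirical measures of survivors, $\hat\nu$ is $F$-invariant and gives no mass to $\{x\in U\}$.

Under $\hat\nu$, the noise $\omega$ has law $\Pr$ and is independent of $(x,(V_k))$. To see this, let $f$ be a continuous function of $(x,(V_k))$. Let $g$ be a continuous function of $\xi_0,\dots,\xi_{q-1}$ with mean zero. Along each residue class of $j$ modulo $q$, the variables $(fg)(z_j)$ are bounded martingale differences. By Azuma's inequality, the probability that $|\int fg\,de_i|$ exceeds a given positive number is exponentially small in $n_i$, uniformly in $x$. So (\ref{eq:obs}) forces $\int fg\,d\hat\nu=0$.

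The $X$-marginal $\nu$ of $\hat\nu$ is therefore stationary, and almost all its ergodic components $\nu_x$ lie in $\cE$. Write $u(x)$, $h(x)$ and $\chi(x)$ for their invariants, and put
\[
k=\operatorname*{ess\,inf}_\nu u(x).
\]
Since $\chi(x)>h(x)\ge0$, we have $k\ge1$. Choose $0<a<a'<b$ such that
\[
Y=\{x:u(x)=k,\ h(x)<a,\ \chi(x)>b\}
\]
has positive measure. Set $\kappa=\frac12\nu(Y)(1-a/a')$ and $\varepsilon=\kappa(b-a')/5$.

\emph{Step 2: use of transversality.} For $z\in Z$, let $\sigma^n_1(z)\ge\dots\ge\sigma^n_k(z)$ be the singular values of $DT^n_\omega(x)|V_k$. Define the continuous functions
\[
J_n=\sum_{l=1}^k\log\sigma_l^n,\qquad q_n=\sum_{l=1}^k\max(0,-\log\sigma_l^n).
\]
The logarithmic Jacobian $J_n$ is additive along orbits.

We have $u(x)\ge k$, and $\omega$ is independent of $(x,V_k)$. Transversality and Fubini's theorem thus give $V_k\cap E^{cs}(x,\omega)=\{0\}$ for $\hat\nu$-almost every $z$. By Oseledets' theorem, the orthogonal projection onto the first $u(x)$ right singular vectors of $DT_\omega^n(x)$ converges to the projection onto $(E^{cs})^\perp$. The limit is injective on $V_k$. It follows that $\sigma_k^n\to\infty$ almost everywhere, and that $J_n/n\to\chi(x)$ where $u(x)=k$. Since $q_n/n$ is bounded,
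\begin{equation}\label{eq:q}
\frac1n\int q_n\,d\hat\nu\to0,\qquad\text{and}\qquad\lim_n\frac{J_n}n>b\quad\text{a.e.\ on }\{x\in Y\}.
\end{equation}

\emph{Step 3: choice of scales.} Take $B\ge1$ with $\|DT_w^{(i)}\|\le e^B$ on $X'$, and take $r\ge2$ with $2Bk/r<\varepsilon/2$. Put $D=C_Y(2e^{BN})^{k/r}$, and fix $N$ so large that
\begin{equation}\label{eq:N}
2(BN+2)^ke^kD^2\le e^{\varepsilon N},\qquad\int q_N\,d\hat\nu<\varepsilon N .
\end{equation}

A \emph{chart} is a $C^r$ map $\varphi:[0,1]^k\to\mathbb M$ with $\|D^s\varphi\|\le\delta$ for $1\le s\le r$. Choose $\delta<1$ so small that every chart meeting $X$ lies in $X'$, and so that $e^{BN}\delta$ is small compared with the injectivity radius of $\mathbb M$. Let $\varphi$ be such a chart, let $\Theta$ be a composition of $N$ maps of $T^{(i)}$, and lift $\Theta\circ\varphi$ to $\R^d$. The chain rule gives $\|D^r(\delta^{-1}\Theta\circ\varphi)\|\le e^{BN}+C_{N,r}\delta$. We decrease $\delta$ so that this is at most $2e^{BN}$. Lemma \ref{lem:Y} then applies to $\delta^{-1}\Theta\circ\varphi$ with $C_YR^{k/r}=D$.

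\emph{Step 4: a set of low entropy and large expansion.} The normalized restriction $\nu_Y$ of $\nu$ to $Y$ is stationary, and $h(\nu_Y)<a$. Take a partition $Q$ into sets of diameter less than $\delta/2$. For large $L$ we have $E\,H_{\nu_Y}(Q_\omega^L)\le aL$. By Markov's inequality, with $\nu_Y\times\Pr$-probability at least $1-a/a'$, the point $x$ lies in a cell of $Q^L_\omega$ of mass at least $e^{-a'L}$. For each $\omega$ there are at most $e^{a'L}$ such cells.

Using (\ref{eq:q}), fix a large multiple $L$ of $N$ and a compact $G\subset Z$ with $\hat\nu(G)>\kappa$, on which $x$ lies in such a cell and $J_L>bL$. We claim that $G$ has an open neighborhood $G'$ such that, for all large $i$:
\begin{itemize}
\item[(G1)] $J_L$, computed for $T^{(i)}$, exceeds $bL$ on $G'$;
\item[(G2)] for each $\omega$ there is a list of at most $e^{a'L}$ sequences of length $L+1$ such that, whenever $(x,(V_l),\omega)\in G'$, the $T^{(i)}$-orbit of $x$ up to time $L$ stays within $\delta$ of one of them.
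\end{itemize}

For each $\omega$, list one $T$-orbit from each of the cells above. Let $Z_\omega\subset Z$ be the open set of points whose $T$-orbit, under their own noise, stays at distance less than $\delta/2$ from a sequence of this list. By compactness, $\omega$ has a closed neighborhood $C_\omega$ such that the part of $G$ over $C_\omega$ lies in $Z_\omega$. Cover $\Omega$ by finitely many $C_\omega$. For each of them, delete from $Z$ the closed set of points over $C_\omega$ that are not in $Z_\omega$. What remains is open and contains $G$. Take $G'$ with closure inside this set and inside $\{J_L>bL\}$. Uniform convergence of $T^{(i)}$ and $DT^{(i)}$ proves the claim.

Consider the open neighborhood of $\hat\nu$
\[
\mathcal N=\Big\{e:\ e(G')>\kappa,\ \int q_N\,de<\varepsilon N\Big\}.
\]
We show that $p_i(\mathcal N)$ is exponentially small. From now on $n=n_i$, and $T$, $F$, $J$, $q$, $\sigma$ refer to the $i$th system. Constants do not depend on $i$. If $e_i\in\mathcal N$ and $i$ is large, then $\int q_N\,de_i<2\varepsilon N$.

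Define the bounded function
\[
\Gamma(z)=(b-a')L\,\mathbf 1_{G'}(z)-\sum_{l<L/N}q_N(F^{lN}z).
\]
If $e_i\in\mathcal N$, then $\sum_{j<n}\Gamma(z_j)\ge3\varepsilon Ln-O(1)$. Put $n'=\lfloor n/L\rfloor-1$. Averaging over residues modulo $L$ gives a $t\in\{0,\dots,L-1\}$ with
\begin{equation}\label{eq:gain}
\sum_{l<n'}\Gamma(z_{t+lL})\ge2\varepsilon n .
\end{equation}

\emph{Step 5: counting charts.} Lift $X$ to a bounded set in $\R^d$. Fix $\omega$, $t$ and an affine plane $\Pi$ parallel to $V_k^*$. Divide $[t,t+n'L]$ into blocks of length $L$, and each block into steps of length $N$. A block starting at time $j$ is \emph{marked} if $z_j\in G'$.

The \emph{type} of $x\in\Pi\cap X$ records the marked blocks and, for each step starting at a time $j$, the integers $\lceil\log^+\sigma_l^N(z_j)\rceil$, $1\le l\le k$. There are at most $(2(BN+2)^k)^{n/N}$ types. Let $\Sigma$ be the set of points of one type that satisfy (\ref{eq:gain}).

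A \emph{node} at time $j$ is a $C^r$ map $\Psi:[0,1]^k\to\Pi$ whose image meets $\Sigma$ and for which $T_\omega^j\circ\Psi$ is a chart. At time $t<L$, a bounded number of small affine nodes cover $\Sigma$. Given a node at time $j$ and a ball of radius $\delta$, Lemma \ref{lem:Y}(i) provides at most $D$ nodes $\Psi\circ\psi$ at time $j+N$. They cover the points of $\Sigma$ in the image of $\Psi$ that $T_\omega^{j+N}$ sends into that ball.

In a marked block starting at $j$, we refine along each sequence given by (G2). The number of nodes is multiplied by at most $e^{a'L}D^{L/N}$. By (G1), $a'L\le J_L(z_j)-\Gamma(z_j)$ for every $x\in\Sigma$.

In an unmarked block, consider a step starting at $j$ and a node $\Psi$. If $x=\Psi(y)\in\Sigma$, then $\delta^{-1}D(T_\omega^j\circ\Psi)(y)$ has norm at most one, and its range lies in $DT_\omega^j(x)V_k^*$. So the singular values of $\delta^{-1}D(T_\omega^{j+N}\circ\Psi)(y)$ are at most the numbers $t_l=\exp\lceil\log^+\sigma^N_l(z_j)\rceil$, which the type determines. We apply Lemma \ref{lem:Y}(ii), and then (i) to each resulting ball. The number of nodes is multiplied by at most
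\[
D^2t_1\cdots t_k\le D^2e^k\exp\big(J_N(z_j)+q_N(z_j)\big).
\]

In either case, a block starting at $j$ multiplies the number of nodes by at most $(D^2e^k)^{L/N}\exp(J_L(z_j)-\Gamma(z_j))$, for every $x\in\Sigma$. By (\ref{eq:gain}) and the boundedness of $J_t$, the number $\mathsf n$ of nodes covering $\Sigma$ at the final time satisfies
\[
\mathsf n\le C(D^2e^k)^{n/N}e^{-2\varepsilon n}\exp J_{t+n'L}(z_0)\qquad\text{for every }x\in\Sigma .
\]
A chart has $k$-dimensional Jacobian at most one, so the area formula gives
\[
\int_\Sigma\exp J_{t+n'L}(z_0)\,d\mathrm{vol}_k(x)\le\mathsf n .
\]
Together these yield $\mathrm{vol}_k(\Sigma)\le C(D^2e^k)^{n/N}e^{-2\varepsilon n}$.

Sum over types and over $t$, use (\ref{eq:N}), and integrate over $\Pi$ and $\omega$. We obtain $p_i(\mathcal N)\le Ce^{-\varepsilon n_i}$, which contradicts (\ref{eq:obs}).
\end{proof}

\section{Stability and the entropy gap}\label{sec:lower}

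We start with the easy half of Katok's covering formula for entropy \cite{Katok}. The $(n,\omega)$-diameter of a set is the largest diameter of its images under $T_\omega^j$, $0\le j\le n$.

\begin{lemma}\label{lem:cover}
Let $\nu$ be stationary. Suppose that for every $\eta>0$ there are arbitrarily large $n$ and Borel sets $G\subset X\times\Omega$ of $\nu\times\Pr$-measure at least $1-\eta$, each of whose fibers $G_\omega$ is covered by at most $e^{an}$ sets of $(n,\omega)$-diameter at most $\eta$. Then $h(\nu)\le a$.
\end{lemma}

\begin{proof}
Let $Q$ have null boundaries, and let $N_\eta$ be the set of points within $\eta$ of a cell other than their own. For fixed $\omega$, close the covering sets, make them disjoint, and add their complement. This gives a partition $\mathcal C$ with at most $e^{an}+1$ atoms.

The atom containing $x$ determines the $Q$-cell of $x_j$, unless $x\notin G_\omega$ or $x_j\in N_\eta$. Let $f_j(\omega)$ be the $\nu$-measure of this exception. Stationarity gives $Ef_j\le\eta+\nu(N_\eta)$. By Fano's inequality,
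\[
H_\nu(Q_\omega^n)\le\log(e^{an}+1)+C_Q\sum_{j\le n}\sqrt{f_j(\omega)} .
\]
The hypothesis forces $a\ge0$. Hence $h(\nu,Q)\le a+C_Q\sqrt{\eta+\nu(N_\eta)}$. Let $\eta\to0$.
\end{proof}

Fix $\nu\in\cE$, and write $u=u(\nu)$ and $\chi=\chi(\nu)$. The support of $\nu$ lies in $\operatorname{int}X\setminus\mathcal O$, so a neighborhood of it lies in $X_1$. We pass to the natural extension. This is an ergodic measure on the compact space of two-sided orbits $(x_j,\xi_j)_{j\in\mathbb Z}$ in the support of $\nu$. When applying Lemma \ref{lem:cover} to a set of such orbits, we first take a compact subset of almost the same measure and then project it to $X\times\Omega$.

Let $\Phi_{i,j}$ be the linearization along the orbit from time $j$ to time $i$. Let $\pi_j^u,\pi_j^s$ be the projections of the Oseledets splitting $E_j^u\oplus E_j^{cs}$, and let $J^u_{i,j}$ be the Jacobian of $\Phi_{i,j}|E^u_j$. We consider two cases.
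\begin{itemize}
\item \emph{Hyperbolic case:} $\nu$ is hyperbolic, $0<\lambda<\min_i|\lambda_i|$, and $\varepsilon=\lambda/4$.
\item \emph{General case:} $\varepsilon>0$ is arbitrary and $\lambda=-\varepsilon$.
\end{itemize}
The tempered form of Oseledets' theorem \cite{Arnold} provides a measurable function $\ell\ge1$, whose values along almost every orbit satisfy $\ell_{j\pm1}\le e^\varepsilon\ell_j$ and
\begin{equation}\label{eq:temp}
\begin{gathered}
\|\Phi_{i,j}\pi^s_j\|\le\ell_je^{-\lambda|i-j|}\quad(i\ge j),\qquad
\|\Phi_{i,j}\pi^u_j\|\le\ell_je^{-\lambda|i-j|}\quad(i\le j),\\
\|\wedge^u\Phi_{i,j}\|\le\ell_jJ^u_{i,j}\quad(i\ge j).
\end{gathered}
\end{equation}
The last bound holds because $\wedge^uE^u$ is the Oseledets line of the simple top exponent of $\wedge^u\Phi$.

Given $\ell_*$, call a time $j$ \emph{regular} if $\ell_j\le\ell_*$. If $0$ and $n$ are regular, then $\ell_j\le\ell_*e^{\varepsilon\langle j\rangle}$ for $0\le j\le n$, where $\langle j\rangle=\min(j,n-j)$.

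The displacement $y_j$ of a nearby orbit with the same noise satisfies $y_j=\Phi_{j,j-1}y_{j-1}+R_j(y_{j-1})$, with $|R_j(y)|\le C|y|^2$. This recursion, with boundary values $\pi_0^sy_0=p$ and $\pi_n^uy_n=q$, is equivalent to
\begin{equation}\label{eq:LP}
y_i=\Phi_{i,0}p+\Phi_{i,n}q+\sum_{j=1}^i\Phi_{i,j}\pi_j^sR_j(y_{j-1})-\sum_{j=i+1}^n\Phi_{i,j}\pi_j^uR_j(y_{j-1}).
\end{equation}
If $0$ and $n$ are regular, the right side has norm at most
\begin{equation}\label{eq:LPb}
\ell_*\big(e^{-\lambda i}|p|+e^{-\lambda(n-i)}|q|\big)+C\sum_{j=1}^n\ell_je^{-\lambda|i-j|}|y_{j-1}|^2 .
\end{equation}

\begin{lemma}\label{lem:vol}
Let $0$ and $n$ be regular. In the hyperbolic case put $\rho_j=\delta e^{-2\varepsilon\langle j\rangle}$ and $\varrho=\delta/(4\ell_*)$, with $\delta$ sufficiently small. In the general case put $\rho_j=e^{-3\varepsilon n}$ and $\varrho=e^{-5\varepsilon n}$, with $n$ sufficiently large. Then
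\[
\mathcal B=\{x':\dist(T_\omega^jx',x_j)\le\rho_j,\ 0\le j\le n\}
\]
is contained in $S_n(\omega)$, and $m(\mathcal B)\ge c_0\varrho^d/J^u_{n,0}$. The thresholds and the constant $c_0>0$ depend only on the system, $U$, $\nu$, $\varepsilon$ and $\ell_*$.
\end{lemma}

\begin{proof}
The inclusion holds because the radii are small. Let $|p|,|q|\le\varrho$ and $|y_j|\le\rho_j$. The first term of (\ref{eq:LPb}) is at most $\rho_i/2$. The second is at most $C'\delta\rho_i$ in the hyperbolic case, and at most $C'ne^{-4\varepsilon n}$ in the general case. So it too is at most $\rho_i/2$. By Brouwer's theorem, (\ref{eq:LP}) has a solution with $|y_j|\le\rho_j$ for all such $p$ and $q$.

For $x'\in\mathcal B$, the map $\wedge^uDT_\omega^n(x')$ is a product of factors $\wedge^u\Phi_{j,j-1}+\Delta_j$ with $\|\Delta_j\|\le C\rho_{j-1}$. Expand the product and apply (\ref{eq:temp}) to each run of unperturbed factors. The one-step Jacobians $J^u_{j,j-1}$ are bounded below, so
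\[
\|\wedge^uDT_\omega^n(x')\|\le\ell_*J^u_{n,0}\prod_j(1+C\ell_j\rho_{j-1})\le C'J^u_{n,0}.
\]
Here we used that $\sum_j\ell_j\rho_{j-1}$ is bounded in both cases.

For fixed $p$, the map $x'\mapsto\pi_n^uy_n$ on the slice $\mathcal B\cap(x_0+p+E_0^u)$ therefore has Jacobian at most $C''J^u_{n,0}$. Its image contains the ball of radius $\varrho$ in $E^u_n$. By the area formula, the slice has $u$-volume at least a constant times $\varrho^u/J^u_{n,0}$. Now integrate over $p$. The angle between $E_0^u$ and $E_0^{cs}$ is bounded below because $\|\pi^u_0\|\le\ell_*$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $\nu\in\cE$. Then $h(\nu)<\chi(\nu)$ in each of the following situations:
\begin{enumerate}
\item the system has geometric decay;
\item $A$ is a.e.\ almost sure stable and $\nu$ is hyperbolic.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Let $s_n\le K\beta^n$, and use the general case. Given $\eta$, choose $\ell_*$ so that time $0$ is regular with probability greater than $1-\eta/4$. For large $n$, with probability greater than $1-\eta$, the times $0$ and $n$ are regular, $J^u_{n,0}\le e^{n(\chi+\varepsilon)}$, and $m(S_n(\omega))\le\beta^{n/2}$.

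For fixed $\omega$, take a maximal family of such orbits in which any two are more than $2e^{-3\varepsilon n}$ apart at some time in $[0,n]$. Their sets $\mathcal B$ are disjoint subsets of $S_n(\omega)$. By Lemma \ref{lem:vol}, the family has at most $c_0^{-1}\beta^{n/2}e^{n(\chi+(5d+1)\varepsilon)}$ members. Maximality and Lemma \ref{lem:cover} give $h(\nu)\le\chi+\frac12\log\beta+(5d+2)\varepsilon$. Let $\varepsilon\to0$.

2) Use the hyperbolic case. Fix $\ell_*$ so that time $0$ is regular with probability greater than $0.9$, and fix a small $\delta$. For each $n$ and $\omega$ consider the metric
\[
d_{n,\omega}(x,x')=\max_{0\le j\le n}e^{2\varepsilon\langle j\rangle}\dist(T_\omega^jx,T^j_\omega x').
\]
Let $\mathsf V(x)$ be the volume of the closed $\delta$-ball about $x$ in this metric. For the initial point of an orbit with $0$ and $n$ regular, Lemma \ref{lem:vol} gives $\mathsf V(x_0)\ge c/J^u_{n,0}$, with $c\in(0,1]$ independent of $n$.

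Among these initial points, select centers successively. Each new center is more than $2\delta$ from the earlier ones, and its value of $\mathsf V$ is at least half the supremum over the points still eligible. The process stops by compactness. Every such $x_0$ is then within $2\delta$ of a center $\bar x$ with $\mathsf V(\bar x)\ge\mathsf V(x_0)/2$, and we assign this center to $x_0$. The $\delta$-balls about the centers are disjoint, so
\begin{equation}\label{eq:pack}
\sum_{\bar x}\mathsf V(\bar x)\le m(S_n(\omega))\le m_0:=\max(1,m(X)).
\end{equation}

Choose $\zeta\in(0,1)$ with $4m_0\zeta^{1/2}/c\le e^{-2}$. Since $s_n\to0$, there is an $L$ such that $m(S_L(\omega))\le\zeta$ with probability greater than $0.9$. Call a time $j$ \emph{useful} if $j$ and $j+L$ are regular and $m(S_L(\theta^j\omega))\le\zeta$. This event has probability greater than $0.7$. By Birkhoff's theorem, almost every orbit has a residue class modulo $L$ in which useful times have a limiting frequency greater than $0.7$.

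Let $j_0<\dots<j_P$ be the regular times of this class in $[0,n]$. Fix $\eta,\varepsilon'>0$. For large $n$, with probability greater than $1-\eta$,
\[
j_0\le\varepsilon'n,\qquad j_P\ge n-\varepsilon'n,\qquad J^u_{j_P,j_0}\le e^{n(\chi+\varepsilon')},
\]
and at least $n/(2L)$ of the times $j_0,\dots,j_{P-1}$ are useful. Note that $j_{l+1}=j_l+L$ when $j_l$ is useful. We encode such an orbit by the set $\{j_l\}$ and by the centers $\bar x_l$ assigned to its segments $[j_l,j_{l+1}]$.

Fix $\omega$. There are at most $2L\,2^{n/L}$ possible sets $\{j_l\}$. For each one that occurs, (\ref{eq:pack}) bounds the sum of $\prod_l\mathsf V(\bar x_l)$ over all choices of centers by $m_0^{n/L}\zeta^{n/(2L)}$. On the other hand, each code that occurs has
\[
\prod_l\mathsf V(\bar x_l)\ge(c/2)^{n/L}e^{-n(\chi+\varepsilon')}.
\]
Thus at most $2Le^{n(\chi+\varepsilon'-2/L)}$ codes occur.

Two orbits with the same noise and code are within $4\delta$ in the weighted metric on each segment. Their displacement therefore satisfies $\ell_j|y_{j-1}|\le C\delta$ for $j_0<j\le j_P$, where $C$ does not depend on $\delta$. Put
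\[
w_i=e^{-\lambda(i-j_0)/2}+e^{-\lambda(j_P-i)/2},\qquad\Xi=\max_{j_0\le i\le j_P}|y_i|/w_i .
\]
Applying (\ref{eq:LPb}) on $[j_0,j_P]$ gives $\Xi\le4\ell_*^2\delta+C'\delta\,\Xi$. We may assume that $\delta$ was chosen with $C'\delta\le1/2$, so that $\Xi\le8\ell_*^2\delta$.

The two orbits are consequently within $\eta$ at all but $2\varepsilon'n+O_\eta(1)$ times in $[0,n]$, and the code determines these exceptional times. At each of them, record the cell of the orbit in a fixed finite partition of diameter at most $\eta$. If $\varepsilon'$ is small in terms of $\eta$ and $L$, we obtain at most $e^{n(\chi-1/L)}$ sets of $(n,\omega)$-diameter at most $\eta$. Since $L$ does not depend on $\eta$, Lemma \ref{lem:cover} gives $h(\nu)\le\chi-1/L$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[Pendulum with random damping]
The system
\[
\dot x_1=x_2,\qquad\dot x_2=-\sin x_1-(0.7+\xi)x_2
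\]
is studied numerically in \cite{Vaidya}. Let $\xi$ be uniform on $[-\alpha,\alpha]$ with $0<\alpha<0.7$, redrawn at intervals of length $\Delta$, and let $T_w$ be the exact time-$\Delta$ map on the cylinder. The energy $I=x_2^2/2+1-\cos x_1$ decreases strictly at each step, except at the two equilibria. So we may take $X=\{I\le3\}$, $\mathcal O=\{I<2\}$ and $A=\{0\}$. Then $\cE$ consists of the point mass at $(\pi,0)$, which has zero entropy.

At this point the linearization is $\dot y_1=y_2$, $\dot y_2=y_1-(0.7+\xi)y_2$. It preserves the positive quadrant, where $y_1+y_2/2$ grows at rate at least $1/2$. Hence $\lambda_1\ge\Delta/2$, and $\lambda_2=-0.7\Delta-\lambda_1<0$. The eigenvectors are $(1,s)$ with $s^2+(0.7+\xi)s=1$, so each line is invariant for at most one value of $\xi$. Lemma \ref{lem:irr} gives transversality. Condition (e) holds, and therefore so do all five statements of Theorem \ref{th:main}.
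\end{example}

\begin{example}[Hyperbolicity cannot be dropped]\label{ex:neutral}
On the circle, let $T_w$ be the time-one map of $\dot x=(w-\psi(x))\sin x$, where $w=\pm1$ with equal probabilities. Here $\psi\ge0$ is smooth, equal to $2$ near $0$ and equal to $0$ near $\pi$. Take $A=\{0\}$ and a small interval $\mathcal O$ about it.

The coordinate $t=\log|\tan(x/2)|$ satisfies $\dot t=w-\psi$, so $t_n$ is bounded above by a simple random walk. Every $x\ne\pi$ thus enters $\mathcal O$ almost surely, and (a) holds. Near $\pi$, however, $t_n$ is exactly a simple random walk, so $E_x\tau=\infty$ on an interval. By Lemma \ref{lem:basic} there is no Lyapunov measure at all. The only element of $\cE$ is $\delta_\pi$. It is transversal, and its exponent is zero.
\end{example}

\begin{example}[Transversality cannot be dropped]
This is a variant of Bowen's heteroclinic example. On the two-torus let $I=\sin x_1\sin x_2$, and let $T$ be the time-one map, without noise, of
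\[
\dot x=(\partial_2I,-\partial_1I)+I^3\nabla I .
\]
Let $A$ be the set of four extrema of $I$, let $\mathcal O=\{I\ne0\}$, and let $U=\{|I|>1/2\}$. Since $\dot I=I^3|\nabla I|^2$, every point of $\mathcal O$ converges to $A$. So (a) holds, and (b) follows from Lemma \ref{lem:basic}.

The set $\cE$ consists of the point masses at the four saddles. They are hyperbolic, with $h=0$ and $\chi=1$, so (e) holds too. But $|\dot I|\le|I|^3$, so for a small constant $c$ the set $\{|I|\le cn^{-1/2}\}$ survives $n$ steps. Hence $s_n\ge c'n^{-1/2}$, and (c) and (d) fail.
\end{example}

\section{Conclusions}\label{sec:con}

For $C^\infty$ stochastic systems with invertible derivative whose stationary measures outside the attractor are hyperbolic and transversal, a Lyapunov measure with $\gamma<1$ is necessary as well as sufficient for a.e.\ almost sure stability. Stability then comes with a geometric rate that persists under smooth perturbations. Under transversality alone, the only obstruction to such a rate is a stationary measure satisfying Pesin's formula. These hypotheses are stronger than those of the sufficient condition in \cite{Vaidya}; in particular, they exclude saddles with a deterministic stable direction. The proof gives no explicit rate, and we do not know whether finite smoothness is enough.

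\begin{thebibliography}{99}

\bibitem{Rantzer} A.~Rantzer, ``A dual to Lyapunov's stability theorem,'' \emph{Systems Control Lett.}, vol.~42, 2001.

\bibitem{vanHandel} R.~van Handel, ``Almost global stochastic stability,'' \emph{SIAM J. Control Optim.}, vol.~45, 2006.

\bibitem{VM} U.~Vaidya and P.~G. Mehta, ``Lyapunov measure for almost everywhere stability,'' \emph{IEEE Trans. Automat. Control}, vol.~53, 2008.

\bibitem{Vaidya} U.~Vaidya, ``Stochastic stability analysis of discrete time system using Lyapunov measure,'' arXiv:1503.04438.

\bibitem{KWL} \"O.~Karabacak, R.~Wisniewski, and J.~Leth, ``On the almost global stability of invariant sets,'' in \emph{Proc. European Control Conference}, 2018.

\bibitem{VT} U.~Vaidya and D.~Tellez-Castro, ``Data-driven stochastic optimal control using linear transfer operators,'' arXiv:2202.01387.

\bibitem{LW} P.~Lorenzetti and G.~Weiss, ``The strong stability of the Perron-Frobenius semigroup and almost global attractivity,'' arXiv:2607.07331.

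\bibitem{KMMS} A.~Bahari Kordabad, R.~Majumdar, H.~J. Motwani, and S.~Soudjani, ``On certificates for almost sure reachability in stochastic systems,'' arXiv:2507.20194.

\bibitem{BR} R.~Bowen and D.~Ruelle, ``The ergodic theory of Axiom A flows,'' \emph{Invent. Math.}, vol.~29, 1975.

\bibitem{Young} L.-S. Young, ``Some large deviation results for dynamical systems,'' \emph{Trans. Amer. Math. Soc.}, vol.~318, 1990.

\bibitem{DWY} M.~Demers, P.~Wright, and L.-S. Young, ``Entropy, Lyapunov exponents and escape rates in open systems,'' \emph{Ergodic Theory Dynam. Systems}, vol.~32, 2012.

\bibitem{BBS} V.~Baladi, C.~Bonatti, and B.~Schmitt, ``Abnormal escape rates from nonuniformly hyperbolic sets,'' \emph{Ergodic Theory Dynam. Systems}, vol.~19, 1999.

\bibitem{LY} F.~Ledrappier and L.-S. Young, ``Entropy formula for random transformations,'' \emph{Probab. Theory Related Fields}, vol.~80, 1988.

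\bibitem{LQ} P.-D. Liu and M.~Qian, \emph{Smooth Ergodic Theory of Random Dynamical Systems}, Lecture Notes in Math. 1606. Springer, 1995.

\bibitem{BRH} A.~Brown and F.~Rodriguez Hertz, ``Measure rigidity for random dynamics on surfaces and related skew products,'' \emph{J. Amer. Math. Soc.}, vol.~30, 2017.

\bibitem{DDZ} J.~DeWitt, D.~Dolgopyat, and Z.~Zhang, ``Ergodicity of (co)expanding on average random dynamical systems,'' arXiv:2605.21199.

\bibitem{BZ} T.~B\'enard and Z.~Zhang, ``Rigidity and equidistribution of random walks by diffeomorphisms near the conservative regime,'' arXiv:2605.27008.

\bibitem{BO} S.~Ben Ovadia, ``Thermodynamic formalism out of equilibrium, Part II,'' arXiv:2609.12068.

\bibitem{BBP} J.~Bedrossian, A.~Blumenthal, and S.~Punshon-Smith, ``Non-uniqueness of stationary measures for stochastic systems with almost surely invariant manifolds,'' arXiv:2505.22903.

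\bibitem{Koz} O.~S. Kozlovski, ``An integral formula for topological entropy of $C^\infty$ maps,'' \emph{Ergodic Theory Dynam. Systems}, vol.~18, 1998.

\bibitem{Burguet} D.~Burguet, ``Entropy of physical measures for $C^\infty$ dynamical systems,'' \emph{Comm. Math. Phys.}, vol.~375, 2020.

\bibitem{CE} E.~Catsigeras and H.~Enrich, ``SRB-like measures for $C^0$ dynamics,'' \emph{Bull. Pol. Acad. Sci. Math.}, vol.~59, 2011.

\bibitem{Arnold} L.~Arnold, \emph{Random Dynamical Systems}. Springer, 1998.

\bibitem{Kifer} Y.~Kifer, \emph{Ergodic Theory of Random Transformations}. Birkh\"auser, 1986.

\bibitem{Y87} Y.~Yomdin, ``Volume growth and entropy,'' and addendum, \emph{Israel J. Math.}, vol.~57, 1987.

\bibitem{Gromov} M.~Gromov, ``Entropy, homology and semialgebraic geometry,'' \emph{Ast\'erisque}, vol.~145--146, 1987.

\bibitem{Y83} Y.~Yomdin, ``The geometry of critical and near-critical values of differentiable mappings,'' \emph{Math. Ann.}, vol.~264, 1983.

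\bibitem{YC} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834. Springer, 2004.

\bibitem{Katok} A.~Katok, ``Lyapunov exponents, entropy and periodic orbits for diffeomorphisms,'' \emph{Publ. Math. IH\'ES}, vol.~51, 1980.

\end{thebibliography}
\end{document}
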